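# Threshold Cuts and the Approximability of Insuring Critical Paths

Claude

*Autonomous unpublished manuscript*

In the stochastic task insurance problem, a planner pays in advance to shorten tasks of a project and is then charged a penalty $\Theta$ on the completion time in one of finitely many scenarios. Shen, Smith, and Ahmed (2010) showed how to read a Benders cut off one critical path at a binary solution. We give closed-form cuts that combine several critical paths, can be generated at fractional points, and have the best possible worst-case guarantee.

Let $\Theta$ be nonnegative, nondecreasing, and lower semicontinuous, and suppose that insurance removes at most a fraction $\kappa\in(0,1]$ of any duration. Let $\alpha$ be the least $\rho\ge1$ such that $\int_0^{1/\rho}\Theta(u/(1-\kappa t))\,dt\le\Theta(u)$ for all $u\ge 0$. If $\alpha$ is finite and there are $m$ tasks, then $O(\varepsilon^{-2}m\log m)$ of our cuts per scenario produce a solution and certify that it is within a factor $(1+\varepsilon)\alpha$ of optimal. For every such $\Theta$, achieving any constant factor below $\alpha$ is NP-hard, even on networks of parallel paths. For a charge per started day, $\alpha=2$, whereas exponentially many of the earlier cuts can be needed to certify any constant factor. For tardiness and fixed lateness charges $\alpha$ is infinite, and we determine the best factor when the due date may be extended. We also treat a chance-constrained version.

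*Key words*: project management; stochastic integer programming; Benders decomposition; approximation algorithms; computational complexity

## 1. Introduction

This paper studies the stochastic task insurance problem (STIP) of Shen, Smith, and Ahmed (2010). The tasks of a project form an acyclic network, and their durations depend on a random scenario. Before the scenario is known, any task can be insured at a price, which shortens it. The goal is to minimize the insurance cost plus the expected penalty on the length of a critical path. The penalty may be nonconvex and discontinuous.

The main result of Shen et al. (2010), their Proposition 1, concerns piecewise-linear penalties. They convexify each scenario subproblem by the reformulation-linearization technique (RLT) and give an optimal dual solution in closed form whenever the first-stage vector is binary. A Benders cut then costs one critical path computation. The resulting method is exact and finite, but it solves an integer master problem in every iteration, and it comes with no guarantee on the bound reached after polynomially many cuts.

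Stronger general-purpose cuts have since been developed. Lagrangian cuts (Zou et al. 2019, Chen and Luedtke 2022, Deng and Xie 2024) recover the convex hull of each scenario's epigraph when the first stage is binary, at the price of solving integer programs to generate them. Dey et al. (2018) analyze the strength of scenario-specific cuts for general packing and covering programs. For a concave penalty on a single path, the convex hull is given by polymatroid inequalities (Atamtürk and Narayanan 2008). Luedtke (2014) gives a decomposition method for chance-constrained programs based on mixing inequalities.

Approximation guarantees have been studied mainly for the deterministic discrete time-cost tradeoff problem, which is strongly NP-hard (De et al. 1997). Skutella (1998) rounds a linear relaxation at a threshold, exceeding the optimal cost by a factor $\rho$ and the deadline by a factor $\beta$, where $1/\rho+1/\beta=1$. With a firm deadline, Svensson (2013) rules out constant factors under the unique games conjecture, and Daboul et al. (2023) obtain the factor $d/2$ on networks of depth $d$. We know of no earlier work that determines the approximability of the STIP as a function of its penalty.

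We make three contributions.

- First, we extend closed-form cut generation to fractional points and prove a guarantee for it. Whenever an explicit constant $\alpha(\Theta)$ is finite, a nearly linear number of our *threshold cuts* per scenario certifies a factor arbitrarily close to $\alpha(\Theta)$. No linear or integer program has to be solved.
- Second, we show that the earlier cuts cannot give this guarantee. Exponentially many cuts of Shen et al. can be needed to certify any constant factor, and even all single-path cuts together can miss the factor $\alpha(\Theta)$.
- Third, we show for every penalty that $\alpha(\Theta)$ cannot be improved, either by a linear relaxation with all valid single-scenario cuts or, unless P = NP, by any polynomial-time algorithm.

Several ingredients are borrowed. Threshold rounding for project networks is due to Skutella (1998). Averaging over an interval of thresholds is familiar from prize-collecting problems, where it is credited to Goemans (see Williamson and Shmoys 2011). The telescoping coefficients of our cuts follow the pattern of polymatroid and mixing inequalities (Günlük and Pochet 2001). Our weight updates follow Garg and Könemann (2007), and our reduction starts from a theorem of Guruswami and Lee (2018).

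Section 2 states the problem and the main theorem. Section 3 develops the cuts and the algorithm. Section 4 gives the lower bounds and treats chance constraints, and §5 concludes. Longer proofs are in the appendices.

## 2. Problem Statement and Main Result

Let $G(\mathcal N,\mathcal A)$ be an acyclic network with start node $0$, end node $n$, and $m=|\mathcal A|\ge2$ arcs. Insuring arc $a$ costs $c_a>0$. (An arc of cost zero can be insured beforehand.) Scenario $s$, from a finite and explicitly listed set $\Omega$, has probability $e^s$. In it, arc $a$ lasts $d^s_a$ if uninsured and $g^s_a\in[0,d^s_a]$ if insured. These data are rational.

Write $\delta^s_a=d^s_a-g^s_a$. Throughout, $\kappa\in(0,1]$ is a fixed rational number, and all instances satisfy
$$\delta^s_a\le\kappa d^s_a\qquad\forall\,a\in\mathcal A,\ s\in\Omega. \tag{1}$$
The choice $\kappa=1$ imposes no restriction. For $x\in[0,1]^{\mathcal A}$, the critical path length is
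$$\psi^s(x)=\max_P\sum_{a\in P}(d^s_a-\delta^s_ax_a),$$
where $P$ ranges over the paths from $0$ to $n$.

A *penalty* is a nondecreasing, lower semicontinuous function from $[0,\infty)$ to $[0,\infty)$. Given penalties $\Theta^s$, the STIP is
$$\mathrm{OPT}=\min_{x\in\{0,1\}^{\mathcal A}}f_\Theta(x),\qquad f_\Theta(x)=cx+\sum_{s\in\Omega}e^s\Theta^s(\psi^s(x)).$$

A *valid cut* for scenario $s$ is an inequality $\eta_s\ge h(x)$, where $h$ is affine and $h(x)\le\Theta^s(\psi^s(x))$ for all binary $x$. Collections $\mathcal H^s$ of valid cuts define the linear master problem
$$\textbf{MP:}\quad \mathrm{LB}=\min\Big\{cx+\sum_{s}e^s\eta_s:\ \eta_s\ge h(x)\ \ \forall\,h\in\mathcal H^s,\ s\in\Omega;\ \ \eta\ge0;\ \ x\in[0,1]^{\mathcal A}\Big\},$$
and $\mathrm{LB}\le\mathrm{OPT}$.

To cover due dates, we allow the computed solution to be evaluated with a second family of penalties $\Phi^s$, giving an objective $f_\Phi$. The benchmarks OPT and LB always refer to $\Theta^s$. Ordinary approximation is the case $\Phi^s=\Theta^s$.

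Call $\theta\in(0,1/\kappa]$ *admissible* for a pair of penalties $(\Theta,\Phi)$ if
$$\int_0^\theta\Phi\Big(\frac{u}{1-\kappa t}\Big)\,dt\le\Theta(u)\qquad\forall\,u\ge0. \tag{2}$$
Let $\alpha(\Theta,\Phi)$ be the least $\rho\ge1$ for which $1/\rho$ is admissible, or $\infty$ if there is none. The least value exists by monotone convergence, and every positive number below an admissible one is admissible. We write $\alpha(\Theta)=\alpha(\Theta,\Theta)$.

**Theorem 1.**

(a) *Let $\rho\ge\max_s\alpha(\Theta^s,\Phi^s)$ be a given rational number, and let $\varepsilon\in(0,1]$. A deterministic algorithm generates $O(\varepsilon^{-2}m\log m)$ valid cuts per scenario and a binary vector $X$ such that*
$$f_\Phi(X)\le(1+\varepsilon)\rho\,\mathrm{LB}\le(1+\varepsilon)\rho\,\mathrm{OPT}.$$
*It solves $O(\varepsilon^{-3}m\log m)$ critical path problems per scenario. Its running time is polynomial in the input size and $1/\varepsilon$ if the $\Phi^s$ can be evaluated in polynomial time.*

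*Conversely, fix any penalties $\Theta,\Phi$ and any $\rho$ with $1\le\rho<\alpha(\Theta,\Phi)$. Consider the instances whose network consists of internally disjoint paths from $0$ to $n$, whose scenarios are equally likely, and which have $(\Theta^s,\Phi^s)=(\Theta,\Phi)$ for all $s$.*

(b) *Some such instance has $f_\Phi(X)>\rho\,\mathrm{LB}$ for every binary $X$, even when MP contains all valid cuts.*

(c) *Unless P = NP, no polynomial-time algorithm finds a binary $X$ with $f_\Phi(X)\le\rho\,\mathrm{OPT}$ on all such instances.*

Part (a) is proved in §3, and parts (b) and (c) in §4.2. Thus $\alpha(\Theta)$ is both the approximation threshold of the STIP and the worst-case gap left by all Lagrangian cuts. It is often easy to compute.

**Proposition 1.** *The value $\alpha(\Theta)$ is finite if and only if there is a constant $K$ with $\Theta(2u)\le K\Theta(u)$ for all $u\ge0$. Every concave penalty has $\alpha(\Theta)\le\kappa/(1-\exp(-\kappa))$. The values in Table 1 are exact.*

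**Proof.** See Appendix A. □

**Table 1. Approximation Thresholds ($T>0$, $\beta>1$)**

| $\Theta(u)$ | $\Phi(u)$ | $\alpha(\Theta,\Phi)$ |
|---|---|---|
| $\sqrt u$ | $\Theta(u)$ | $4/(4-\kappa)$ |
| $u$ | $\Theta(u)$ | $\kappa/(1-\exp(-\kappa))$ |
| $u^2$ | $\Theta(u)$ | $1+\kappa$ |
| $u^p$, $0<p\ne1$ | $\Theta(u)$ | $\kappa/\big(1-(1+\kappa(p-1))^{1/(1-p)}\big)$ |
| $\lceil u\rceil$ | $\Theta(u)$ | $2$ |
| $(u-T)^+$ | $(u-\beta T)^+$ | $\kappa/\big(1-1/\min\{\beta,\exp(\kappa)\}\big)$ |
| $\mathbb I(u>T)$ | $\mathbb I(u>\beta T)$ | $\max\{1,\kappa\beta/(\beta-1)\}$ |

**Remark 1.** A nonzero penalty that vanishes up to a positive due date, like those tested by Shen et al. (2010), has $\alpha(\Theta)=\infty$. Theorem 1(c) then rules out every constant factor. Part (a) still gives a guarantee, because for any penalty $\Theta$ and any $\rho>1$, the number $1/\rho$ is admissible with $\Phi(u)=\rho\,\Theta((1-\kappa/\rho)u)$. For arbitrary penalties and rational $\rho>1$, the algorithm therefore finds $X$ with
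$$\frac{cX}{\rho}+\sum_se^s\Theta^s\big((1-\kappa/\rho)\psi^s(X)\big)\le(1+\varepsilon)\,\mathrm{OPT}.$$

## 3. Decomposition Algorithm with Threshold Cuts

We derive the cuts in §3.1, choose the points at which to generate them in §3.2, and relate them to the RLT subproblem in §3.3.

### 3.1. Cuts for General Penalty Functions

Let $\theta$ be admissible for every $(\Theta^s,\Phi^s)$. Take any $\hat x\in\mathbb R^{\mathcal A}_+$ and thresholds $0\le t_1<\dots<t_I<\theta$, and put $t_{I+1}=\theta$. Define binary vectors $X^1\ge\dots\ge X^I$ by
$$X^i_a=\mathbb I(\hat x_a>t_i).$$

In scenario $s$, let $P^s_i$ be a critical path for $X^i$. Let $L^s_i=\psi^s(X^i)$ be its length, so that $L^s_1\le\dots\le L^s_I$, and let $U^s_i=\{a\in P^s_i:X^i_a=0\}$. Put
$$\Delta^s_1=\Phi^s(L^s_1),\qquad \Delta^s_i=\Phi^s(L^s_i)-\Phi^s(L^s_{i-1})\quad(i\ge2),\qquad \sigma^s_i(x)=\frac{\sum_{a\in U^s_i}\delta^s_ax_a}{\kappa L^s_i},$$
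with $\sigma^s_i\equiv0$ if $L^s_i=0$. All $\Delta^s_i$ are nonnegative. The *threshold cut* is
$$\eta_s\ge h^s(x):=\sum_{i=1}^I\Delta^s_i\big(\theta-\sigma^s_i(x)\big). \tag{3}$$

**Proposition 2.** *For every $x\in[0,1]^{\mathcal A}$, we have $h^s(x)\le\Theta^s(\psi^s(x))$. At the generating point,*
$$h^s(\hat x)\ge\sum_{i=1}^I(t_{i+1}-t_i)\,\Phi^s(\psi^s(X^i)). \tag{4}$$

**Proof.** Drop the index $s$. Fix $x\in[0,1]^{\mathcal A}$ and let $u=\psi(x)$. The arcs of $P_i\setminus U_i$ are insured in $X^i$, so they last at least as long under $x$ as under $X^i$. Hence
$$u\ge L_i-\sum_{a\in U_i}\delta_ax_a=L_i\big(1-\kappa\sigma_i(x)\big).$$
For $t\in[0,\theta)$ we have $1-\kappa t>0$, and so $\sigma_i(x)\le t$ implies $u/(1-\kappa t)\ge L_i$. If $j$ is the largest index with $\sigma_j(x)\le t$, then
$$\Phi\Big(\frac u{1-\kappa t}\Big)\ge\Phi(L_j)=\sum_{i\le j}\Delta_i\ge\sum_{i=1}^I\Delta_i\,\mathbb I(\sigma_i(x)\le t).$$
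If there is no such index, the last sum is zero and the outer inequality still holds. Integrating over $t$ and using (2) gives
$$\Theta(u)\ge\sum_i\Delta_i\big(\theta-\sigma_i(x)\big)^+\ge h(x).$$

For (4), every $a\in U_i$ has $\hat x_a\le t_i$, and (1) gives $\sum_{a\in U_i}\delta_a\le\kappa\sum_{a\in U_i}d_a\le\kappa L_i$. Thus $\sigma_i(\hat x)\le t_i$, and summation by parts gives
$$h(\hat x)\ge\sum_i\Delta_i(\theta-t_i)=\sum_i(t_{i+1}-t_i)\Phi(L_i).\qquad\square$$

**Example 1.** Take three parallel arcs with $d=(1,4,9)$ and $g=0$, and let $\Theta(u)=\Phi(u)=\sqrt u$. Here $\kappa=1$, and $\theta=3/4$ is admissible. At $\hat x=(0,1/2,2/3)$, the thresholds $0,1/2,2/3$ give the lengths $1,4,9$ and the cut
$$\eta\ge9/4-x_1-x_2-x_3.$$
Its value at $\hat x$ is $13/12$. The strongest cut obtainable from arc $j$ alone is $\eta\ge j(1-x_j)$, whose value at $\hat x$ is $1$.

**Remark 2.** Cut (3) need not be exact at a binary point. An exact method can add the cuts of Shen et al. (2010) at the vectors $X^i$ as well, since these use the same critical paths.

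### 3.2. Solving Algorithm

Set $\theta=1/\rho$ and $k=\lceil3+3/\varepsilon\rceil$. Use the $I=k-2$ thresholds $t_i=i\theta/k$.

*Step 1.* Evaluate $f_\Phi$ at the zero vector and, for each arc $a'$, at the vector that insures all arcs of cost at most $c_{a'}$. Let $X$ be the best of these, and set $\mathrm{UB}=f_\Phi(X)$. Stop if $\mathrm{UB}=0$. Otherwise set $\omega_j=1$ for all $j\in\mathcal A\cup\{0\}$, where $0$ is an extra index.

*Step 2.* Set
$$B=(1-1/k)(1-2/k)\,\theta\,\mathrm{UB},\qquad W=\sum_j\omega_j,\qquad \hat x_a=\frac{B\omega_a}{c_aW}.$$
Generate and record cut (3) at $\hat x$ for each scenario. If some $X^i$ has $f_\Phi(X^i)\le(1-1/k)\mathrm{UB}$, replace $X$ by it, update UB, and repeat Step 2.

*Step 3.* Write $\sum_se^sh^s(x)=b-Dx$, where $D\ge0$. Put
$$v_0=\frac Bb,\qquad v_a=\frac{BD_a}{bc_a},\qquad \bar v=\max_jv_j.$$
Multiply each $\omega_j$ by $1+v_j/(k\bar v)$. Stop if Step 3 has now been executed more than $4k^2(m+1)\ln(m+1)$ times. Otherwise go to Step 2.

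**Proposition 3.** *Whenever Step 3 is reached, $b>0$. The vector $X$ and the recorded cuts satisfy Theorem 1(a).*

**Proof.** See Appendix B. □

**Remark 3.** If $\Phi^s$ takes irrational values, its positive values can be rounded down to powers of $1+\varepsilon$. This preserves nonnegativity, monotonicity, and (2), which are the only properties used in Propositions 2 and 3. It costs one more factor $1+\varepsilon$.

### 3.3. Piecewise-Linear Penalty Functions

Suppose that $\Theta^s(u)=\mu_lu+\nu_l$ on finitely many consecutive intervals $(\tau_l,\tau_{l+1}]$ that cover the range of $\psi^s$. With the scenario index suppressed on the right, the RLT subproblem of Shen et al. (2010) is
$$\begin{aligned}R^s(x)=\min\ &\sum_l(\mu_lv_{nl}+\nu_lz_l)\\ \text{subject to: }&\tau_lz_l\le v_{nl}\le\tau_{l+1}z_l,\quad v_{0l}=0&&\forall\,l\\ &v_{jl}-v_{il}\ge d_az_l-\delta_aw_{al},\quad 0\le w_{al}\le z_l&&\forall\,a=(i,j),\ l\\ &\textstyle\sum_lw_{al}=x_a\ \ \forall\,a,\qquad\sum_lz_l=1.\end{aligned}$$
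Putting all weight on the interval that contains $\psi^s(x)$ shows that
$$R^s(x)\le\Theta^s(\psi^s(x))\qquad\forall\,x\in[0,1]^{\mathcal A}. \tag{5}$$
For these penalties, solving one linear program removes the factor $1+\varepsilon$.

**Proposition 4.** *Every threshold cut satisfies $h^s\le R^s$ on $[0,1]^{\mathcal A}$. Suppose that $\alpha=\max_s\alpha(\Theta^s,\Phi^s)$ is finite and that $\hat x$ minimizes $cx+\sum_se^sR^s(x)$ over $[0,1]^{\mathcal A}$, with value $z_{\rm RLT}$. Then one of the at most $m+1$ vectors $\mathbb I(\hat x>t)$, $t\ge0$, has $f_\Phi\le\alpha z_{\rm RLT}\le\alpha\,\mathrm{OPT}$.*

**Proof.** Take a feasible solution of the subproblem at $x$. If $z_l=0$, then $v_{nl}=0$ and $w_{\cdot l}=0$. If $z_l>0$, put $x^l=w_{\cdot l}/z_l\in[0,1]^{\mathcal A}$ and $u_l=v_{nl}/z_l\in[\tau_l,\tau_{l+1}]$. Summing the arc constraints along a critical path for $x^l$ gives $u_l\ge\psi^s(x^l)$. Hence
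$$\mu_lu_l+\nu_l\ge\Theta^s(u_l)\ge\Theta^s(\psi^s(x^l))\ge h^s(x^l),$$
where the first inequality follows from monotonicity if $u_l=\tau_l$ and is an equality otherwise. Averaging with weights $z_l$ gives $R^s(x)\ge h^s(x)$.

Now let $\theta=1/\alpha$. Take as thresholds $0$ and the distinct coordinates of $\hat x$ in $(0,\theta)$. Then $\sum_i(t_{i+1}-t_i)X^i_a=\min\{\hat x_a,\theta\}$. Together with (4), this gives
$$\theta\min_if_\Phi(X^i)\le\sum_i(t_{i+1}-t_i)f_\Phi(X^i)\le c\hat x+\sum_se^sh^s(\hat x)\le z_{\rm RLT}.$$
Finally, $z_{\rm RLT}\le\mathrm{OPT}$ by (5). □

## 4. Lower Bounds

### 4.1. Cuts from Binary Points and from Single Paths

Threshold cuts differ from the earlier cuts in two ways: they are generated at fractional points, and they combine paths. We show that both matter. In this subsection there is one scenario, $\kappa=1$, and $\Phi=\Theta$.

Call $\eta\ge h(x)$ a *binary-point cut* if $h$ is affine and $h\le\Theta\circ\psi$ on $[0,1]^{\mathcal A}$, with equality at some binary vector. By weak duality and (5), a dual solution of the RLT subproblem whose value at a binary vector is the true penalty gives such a cut. This covers Propositions 1 and 2 of Shen et al. (2010).

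**Proposition 5.** *Let $\Theta(u)=\lceil u\rceil$. For every $m\ge2$, there is an instance with $m$ arcs and $\mathrm{OPT}=m+1$ in which any $N\ge2$ binary-point cuts give a master value of at most $2\sqrt{m\ln N}+2$. This holds even if the master requires $x$ to be binary.*

**Proof.** See Appendix C. □

Certifying any fixed factor on these instances therefore takes $2^{\Omega(m)}$ binary-point cuts, however they are chosen. By Theorem 1(a), $O(m\log m)$ threshold cuts certify the factor $2+\varepsilon$ for any fixed $\varepsilon>0$.

Call $\eta\ge h(x)$ a *single-path cut* if $h$ is affine and there is a path $P$ with $h(x)\le\Theta(\sum_{a\in P}(d_a-\delta_ax_a))$ for all binary $x$. This includes all lifted and polymatroid inequalities for one path.

**Proposition 6.** *Let $\Theta(u)=\sqrt u$, so that $\alpha(\Theta)=4/3$. If MP contains exactly the single-path cuts, the supremum of $\mathrm{OPT}/\mathrm{LB}$ over all instances is at least $1/(1-\exp(-1))>1.58$.*

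**Proof.** See Appendix C. □

### 4.2. Arbitrary Cuts and Arbitrary Algorithms

A *bundle* consists of internally disjoint paths from $0$ to $n$, positive arc costs that sum to one, and equally likely scenarios. Each scenario declares exactly $r$ arcs on each path to be *active*. A binary vector *$t$-covers* a scenario if it insures at least $tr$ active arcs on every path. It *misses* a scenario if it insures no active arc on some path.

For $\varepsilon\in(0,1)$, consider the following properties of a bundle.

- **(Y)** For each $t\in[0,1]$, some binary $x$ with $cx\le t+\varepsilon$ $t$-covers every scenario.
- **(F)** For each $t\in[0,1]$, there is $x\in[0,1]^{\mathcal A}$ with $cx\le t+\varepsilon$ that is, for each scenario, a convex combination of binary vectors that $t$-cover that scenario.
- **(N)** Every binary $x$ with $cx\le1-\varepsilon$ misses at least a fraction $1-\varepsilon$ of the scenarios.

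**Proposition 7.** *For every fixed $\varepsilon\in(0,1)$, some bundle satisfies both (F) and (N), and it is NP-hard to distinguish bundles that satisfy (Y) from bundles that satisfy (N).*

**Proof.** See Appendix D. □

**Proof of Theorem 1(b) and (c).** Choose a rational $\theta$ with $1/\alpha(\Theta,\Phi)<\theta<1/\rho$. Then $\theta<1$, and (2) fails at some $u\ge0$. We may take $u$ rational. Indeed, a penalty is left-continuous, so the left side of (2) is left-continuous in $u$ by monotone convergence, and decreasing $u$ does not increase the right side.

For an integer $J$ and $j=0,\dots,J$, put
$$t_j=j\theta/J,\qquad L_j=u/(1-\kappa t_j),\qquad\varphi_j=\Phi(L_j).$$
The integrand in (2) is bounded and monotone, so we can fix $J$ such that $(\theta/J)\sum_{j<J}\varphi_j>\Theta(u)$. Summation by parts gives
$$\Theta(u)+\sum_{j=1}^J(\varphi_j-\varphi_{j-1})t_j=\Theta(u)+\theta\varphi_J-\frac\theta J\sum_{j=0}^{J-1}\varphi_j<\theta\varphi_J.$$
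We can therefore fix rational numbers $w_j>\varphi_j-\varphi_{j-1}$ and $\varepsilon\in(0,1)$ such that
$$Y:=\Theta(u)+\sum_{j=1}^Jw_j(t_j+\varepsilon)<\theta(1-\varepsilon)\varphi_J. \tag{6}$$
All these constants depend only on $\Theta,\Phi,\kappa$, and $\rho$.

*Construction.* Given a bundle, place $J$ copies of it in parallel, all governed by the same scenario. In copy $j$, multiply the costs by $w_j$. Give its active arcs the durations $d=L_j/r$ and $g=(1-\kappa)L_j/r$, and its inactive arcs $d=g=0$. Add one more arc from $0$ to $n$, with $d=g=u$ and cost one. Condition (1) holds.

*Upper bounds.* If a binary vector $t_j$-covers scenario $s$ in copy $j$ for every $j$, then each path of copy $j$ has length at most $L_j(1-\kappa t_j)=u$. Hence $\psi^s=u$, and (Y) implies $\mathrm{OPT}\le Y$.

Under (F), combine the fractional vectors for $t_1,\dots,t_J$ into a vector $\bar x$, leaving the extra arc uninsured. For each $s$, the vector $\bar x$ is a convex combination of binary vectors with $\psi^s=u$. Every valid cut therefore has $h(\bar x)\le\Theta(u)$. So (F) implies $\mathrm{LB}\le Y$.

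*Lower bound.* Let $X$ be a binary vector none of whose restrictions to the $J$ copies is a counterexample to (N). Let $j^*$ be the largest $j$ for which $X$ spends at most $(1-\varepsilon)w_j$ in copy $j$, with $j^*=0$ if there is none. Then
$$cX\ge(1-\varepsilon)\sum_{j>j^*}w_j\ge(1-\varepsilon)(\varphi_J-\varphi_{j^*}).$$
Moreover, $\psi^s(X)\ge L_{j^*}$ in at least a fraction $1-\varepsilon$ of the scenarios. For $j^*\ge1$ this holds in the scenarios missed in copy $j^*$, and for $j^*=0$ it holds because of the extra arc. Using (6),
$$f_\Phi(X)\ge(1-\varepsilon)\varphi_J>Y/\theta\ge\rho Y. \tag{7}$$

A bundle that satisfies (F) and (N) now proves (b).

For (c), run the supposed algorithm on the constructed instance. Under (Y), its output has $f_\Phi(X)\le\rho Y$, so by (7) one of its $J$ restrictions is a counterexample to (N). Under (N), none is. This can be checked in polynomial time, and so P = NP by Proposition 7. □

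### 4.3. Chance-Constrained Problem

Given rational deadlines $T^s>0$ and a risk level $\pi$, consider a feasible instance of
$$\textbf{CC:}\quad \mathrm{OPT}_{\rm CC}=\min\big\{cx:\ x\in\{0,1\}^{\mathcal A},\ \Pr(\psi^s(x)>T^s)\le\pi\big\}.$$

**Proposition 8.** *Fix rational numbers $\rho\ge1$ and $\beta>1$.*

(a) *If $\kappa/\rho+1/\beta<1$, define $\gamma$ by $(1-1/\beta)(1-1/\gamma)=\kappa/\rho$. In polynomial time one can find a binary $X$ with $cX\le\rho\,\mathrm{OPT}_{\rm CC}$ and $\Pr(\psi^s(X)>\beta T^s)\le\gamma\pi$.*

(b) *If $\kappa/\rho+1/\beta>1$, the following is NP-hard for every fixed $\zeta\in(0,1)$. Given a budget $C$ with which a common deadline $T$ can be met in all scenarios, find a binary $X$ with $cX\le\rho C$ and $\Pr(\psi^s(X)\le\beta T)>\zeta$.*

**Proof.** See Appendix E. □

For $\kappa=1$, the boundary between the two cases is the curve $1/\rho+1/\beta=1$ of Skutella (1998). His tradeoff therefore cannot be improved when durations depend on a scenario, unless P = NP.

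## 5. Conclusion

Critical path computations suffice to generate cuts for the STIP whose worst-case strength equals that of all valid single-scenario cuts. One integral inequality, (2), determines this strength for every penalty, and it also marks the point at which approximation becomes NP-hard.

These are worst-case results, and we have not tested the cuts computationally. The hard instances use correlated durations, so better factors may be possible when tasks are independent. We also leave open whether the risk factor $\gamma$ in Proposition 8(a) is best possible.

## Appendix A. Proof of Proposition 1

If $\theta$ is admissible for $(\Theta,\Theta)$, restricting the integral in (2) to $[\theta/2,\theta]$ gives
$$\Theta(\lambda u)\le(2/\theta)\Theta(u),\qquad\lambda=1/(1-\kappa\theta/2)>1.$$
Iterating gives $\Theta(2u)\le K\Theta(u)$ for some $K$. Conversely, this inequality makes $\theta=1/\max\{2,K\}$ admissible, because $u/(1-\kappa t)\le2u$ for $t\le1/2$.

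For $\Theta(u)=\Phi(u)=u^p$, condition (2) reads $\int_0^\theta(1-\kappa t)^{-p}dt\le1$. The integrand is at least one, so equality is reached at some $\theta\le1$. Integration shows that this $\theta$ satisfies
$$1-\kappa\theta=(1+\kappa(p-1))^{1/(1-p)}\quad(p\ne1),\qquad 1-\kappa\theta=\exp(-\kappa)\quad(p=1).$$
This gives the first four rows of Table 1. A concave penalty has $\Theta(\lambda u)\le\lambda\Theta(u)$ for $\lambda\ge1$, so the value of $\theta$ found for $p=1$ is admissible for it.

For $\lceil u\rceil$, the value $\theta=1/2$ is admissible because $\lceil2u\rceil\le2\lceil u\rceil$. At $u=1$ the integrand is at least $2$ for $t>0$, so no larger value is admissible.

In the last two rows, taking $u=T$ in (2) forces $1/(1-\kappa\theta)\le\beta$. For the fixed charge, this condition and $\theta\le1$ suffice, because the integral then vanishes for $u\le T$ and is at most one for $u>T$.

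For tardiness, dividing (2) by $u$ and letting $u\to\infty$ also forces $\int_0^\theta(1-\kappa t)^{-1}dt\le1$, that is, $1/(1-\kappa\theta)\le\exp(\kappa)$. The two conditions suffice, because the first gives
$$\Big(\frac u{1-\kappa t}-\beta T\Big)^+\le\frac{(u-T)^+}{1-\kappa t}\qquad(0\le t\le\theta).\qquad\square$$

## Appendix B. Proof of Proposition 3

*Number of rounds.* Let $x^\circ$ minimize $f_\Phi$ over binary vectors. If $x^\circ=0$, it is tried in Step 1. Otherwise, let $a'$ be its most expensive insured arc. The vector tried for $a'$ insures every arc that $x^\circ$ does and costs at most $m\,cx^\circ$. Hence the initial UB is at most $mf_\Phi(x^\circ)$.

If the initial UB is zero, there is nothing to prove. Otherwise UB stays positive, and it is reduced at most $k\ln m$ times. Step 2 is therefore executed $O(k^2m\log m)$ times, with $k-2$ critical path computations per scenario each time.

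The cut coefficients are determined by the input and the binary vectors $X^i$, and $B/b$ cancels in $v_j/\bar v$. Each update factor thus has polynomial encoding length, and so do the weights.

*Inequality at an update.* Suppose that Step 3 is reached. Then $f_\Phi(X^i)>(1-1/k)\mathrm{UB}$ for all $i$, and so $(\theta/k)\sum_if_\Phi(X^i)>B$. Our choice of thresholds gives $(\theta/k)\sum_iX^i\le\hat x$. It also gives $t_{i+1}-t_i=\theta/k$ for $i<I$ and $t_{I+1}-t_I=2\theta/k$. Since $b=\theta\sum_se^s\Phi^s(L^s_I)$, inequality (4) yields
$$c\hat x+b-D\hat x\ge\frac\theta k\sum_if_\Phi(X^i)+\frac bk>B+\frac bk.$$
Substituting $c\hat x=B(1-\omega_0/W)$ gives $B\omega_0/W+D\hat x<(1-1/k)b$. Thus $b>0$, and
$$\sum_jv_j\omega_j<(1-1/k)W. \tag{B1}$$

*The certificate.* Let $B^*>0$ be the last value of $B$, which is also its smallest. Suppose, for a contradiction, that $\mathrm{LB}\le B^*$. Let $(x,\eta)$ be optimal for MP, and define
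$$z_a=\frac{c_ax_a}{B^*},\qquad z_0=1-\sum_az_a\ge\frac{\sum_se^s\eta_s}{B^*}\ge0.$$
Then $z$ is a probability vector. The point $(x,\eta)$ satisfies all recorded cuts, so at every update
$$\sum_jv_jz_j\ge\frac B{B^*}\cdot\frac{\sum_se^s\eta_s+Dx}{b}\ge1. \tag{B2}$$

Let $S$ be the sum of $1/\bar v$ over all updates, and let $\omega$ and $W$ now denote the final weights and their sum. By (B1), an update multiplies the total weight by at most $1+(1-1/k)/(k\bar v)$. Hence
$$\ln W\le\ln(m+1)+\Big(\frac1k-\frac1{k^2}\Big)S. \tag{B3}$$
On the other hand, $1+y/k\ge(1+1/k)^y$ for $y\in[0,1]$. With (B2), this gives
$$\ln W\ge\sum_jz_j\ln\omega_j\ge S\ln(1+1/k)\ge\Big(\frac1k-\frac1{2k^2}\Big)S.$$
Therefore $S\le2k^2\ln(m+1)$, and (B3) gives $\ln W\le2k\ln(m+1)$.

Each update increases $\sum_j\ln\omega_j$ by at least $\ln(1+1/k)\ge1/(2k)$. This sum starts at zero and ends at most at $(m+1)\ln W$. There are thus at most $4k^2(m+1)\ln(m+1)$ updates, which contradicts the stopping rule. We conclude that
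$$\mathrm{LB}>B^*\ge(1-3/k)\,\theta\,\mathrm{UB}\ge\frac{\mathrm{UB}}{(1+\varepsilon)\rho}.\qquad\square$$

## Appendix C. Proofs of Propositions 5 and 6

**Proof of Proposition 5.** Take $m$ arcs in series, with $c_a=1$, $g_a=1/m^2$, and $d_a=1+1/m^2$. Then $\psi(x)=\sum_a(1-x_a)+1/m$, and every binary vector has objective value $m+1$.

Let $h$ be a binary-point cut that is exact at $\hat x$, and let $S=\{a:\hat x_a=0\}$. Then $h(\hat x)=|S|+1$. Raising a coordinate in $S$ from $0$ to $1/m$ lowers the penalty by one, so its coefficient in $h$ is at most $-m$. Lowering a coordinate outside $S$ from $1$ to $1/2$ leaves the penalty unchanged, so its coefficient is nonnegative. Consequently,
$$h(x)\le|S|+1-m\sum_{a\in S}x_a\qquad\forall\,x\in[0,1]^{\mathcal A}. \tag{C1}$$

Put $\ell=\lceil\sqrt{m\ln N}\rceil$ and $q=\lfloor(m/\ell)\ln N\rfloor+1$. Draw $q$ arcs independently and uniformly. A given set of at least $\ell$ arcs is avoided with probability at most $\exp(-q\ell/m)<1/N$. Hence some set of at most $q$ arcs meets each of the $N$ sets $S$ that has $|S|\ge\ell$.

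Let $x$ insure these arcs. By (C1), the cuts with $|S|\ge\ell$ have $h(x)\le1$, and the others have $h(x)\le\ell$. Thus $(x,\eta)$ with $\eta=\ell$ is feasible, and its value is at most $q+\ell\le2\sqrt{m\ln N}+2$. It also respects the bound $\eta\ge1$ obtained by insuring every arc. □

**Proof of Proposition 6.** Let $q$ be large and $q_0=\lceil q\exp(-1)\rceil$. Take parallel arcs $j=q_0,\dots,q$ with $d_j=j^2$ and $g_j=0$. Arc $q_0$ costs $q$, and the others cost one.

A solution that insures arc $q_0$ costs at least $q$. Any other solution has a longest uninsured arc $j$ and costs at least $(q-j)+j=q$. Hence $\mathrm{OPT}\ge q$.

A single-path cut for arc $j$ satisfies $h(x)\le j(1-x_j)$ at all binary vectors, and therefore on $[0,1]^{\mathcal A}$. So $x_j=1-q_0/j$ and $\eta=q_0$ is feasible for MP. Its value is
$$q-q_0\sum_{j=q_0+1}^q\frac1j=\big(1-\exp(-1)+o(1)\big)q.\qquad\square$$

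## Appendix D. Proof of Proposition 7

We use the following result.

**Theorem (Guruswami and Lee 2018).** *For all fixed integers $Q,k\ge2$ and every fixed $\xi>0$, it is NP-hard to distinguish between the following cases for a $Qk$-uniform hypergraph $(V,E)$.*

(i) *The vertices can be colored with $k$ colors so that every edge contains at least $Q-1$ vertices of each color.*

(ii) *Every set of at least $\xi|V|$ vertices contains an edge.*

*Construction.* Let $\xi=\varepsilon/2$, and let $(V,E)$ be an $r$-uniform hypergraph with $E\ne\varnothing$. Choose a prime $p$ between $|E|\lceil\xi^{-2}\rceil$ and twice this number. Choose a map $\chi:\mathbb F_p\to E$ that takes each value at least $\xi^{-2}$ times.

The bundle has one path for each $i\in\mathbb F_p$. Each path has one arc for every vertex in $V$, and all arcs cost $1/(p|V|)$. The scenarios are the pairs $(y,z)\in\mathbb F_p^2$. In scenario $(y,z)$, the active arcs on path $i$ are those of the edge $\chi(yi+z)$. For fixed $\varepsilon$, the construction takes polynomial time.

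*Property (ii) implies (N).* Suppose that $cx\le1-\varepsilon$, so that at least a fraction $2\xi$ of the arcs is uninsured. Then at least $\xi p$ paths have at least $\xi|V|$ uninsured arcs. On each such path $i$, fix an edge $E_i$ whose arcs are all uninsured.

For a uniformly random scenario, let $Z$ count the paths $i$ among these for which $\chi(yi+z)=E_i$. The values $yi+z$ are uniform and pairwise independent. Therefore
$$\mathbb E Z\ge\xi p\cdot\xi^{-2}/p=1/\xi,\qquad\operatorname{Var}Z\le\mathbb EZ.$$
Chebyshev's inequality gives $\Pr(Z=0)\le\xi\le\varepsilon$. Every scenario with $Z>0$ is missed.

*Property (i) implies (Y).* Take $Q=k=\lceil2/\varepsilon\rceil$, so that $r=k^2$. Given $t$, put $\ell=\min\{k,\lceil tk\rceil+1\}$, and insure the $\ell$ smallest color classes on every path. The cost is at most $\ell/k\le t+\varepsilon$. If $\ell=k$, all arcs are insured. Otherwise, the number of insured vertices in each edge is at least
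$$\ell(k-1)\ge tk^2+k-\ell\ge tr.$$
This proves the hardness statement.

*A bundle with (F) and (N).* Take $r=\lceil1/\varepsilon\rceil$ and the complete $r$-uniform hypergraph on $\lceil r/\xi\rceil$ vertices. It satisfies (ii), so its bundle satisfies (N).

Given $t$, let every coordinate of $x$ equal $\lceil tr\rceil/r\le t+\varepsilon$. For a given scenario, insure a uniformly random set of $\lceil tr\rceil$ active arcs on each path, and insure each inactive arc with probability $\lceil tr\rceil/r$. This random binary vector has mean $x$ and always $t$-covers the scenario. Hence (F) holds. □

## Appendix E. Proof of Proposition 8

(a) Put $\theta=(1-1/\beta)/\kappa$, so that $1/\rho<\theta<1/\kappa$. Let
$$\Theta^s(u)=\mathbb I(u>T^s),\qquad\Phi^s(u)=\theta^{-1}\,\mathbb I(u>\beta T^s).$$
The integral in (2) vanishes for $u\le T^s$ and never exceeds one, so $\theta$ is admissible.

Let $\hat x$ minimize $cx$ subject to $x\in[0,1]^{\mathcal A}$ and $\sum_se^sR^s(x)\le\pi$. This is a linear program of polynomial size, and by (5) it is a relaxation of CC. The vector $X=\mathbb I(\hat x>1/\rho)$ satisfies $cX\le\rho c\hat x\le\rho\,\mathrm{OPT}_{\rm CC}$.

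Apply Proposition 2 and the first statement of Proposition 4 with the single threshold $t_1=1/\rho$. They give
$$R^s(\hat x)\ge(\theta-1/\rho)\,\Phi^s(\psi^s(X))=\gamma^{-1}\,\mathbb I(\psi^s(X)>\beta T^s).$$
Taking expectations gives the bound on the risk.

(b) Choose a rational $t$ with $(1-1/\beta)/\kappa<t<1/\rho$. Then choose a rational $\varepsilon\in(0,\zeta]$ with $\rho(t+\varepsilon)\le1-\varepsilon$. Given a bundle from Proposition 7, give its active arcs $d=1/r$ and $g=(1-\kappa)/r$, and its inactive arcs $d=g=0$. Set $T=1-\kappa t$ and $C=t+\varepsilon$. Then $0<\beta T<1$.

Under (Y), the budget $C$ suffices to meet $T$ in every scenario. A vector $X$ as in the statement costs at most $1-\varepsilon$. A missed scenario has completion time $1>\beta T$, so $X$ misses less than a fraction $1-\zeta\le1-\varepsilon$ of the scenarios. It is thus a counterexample to (N), and this can be verified in polynomial time. Finding such a vector would distinguish (Y) from (N). □
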